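# Compressed Secure Aggregation Without a Privacy–Communication Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation lets a server obtain the sum of $N$ local gradients while the gradients themselves stay hidden. The sparsified protocol of Ergün, Sami and Güler lowers its communication overhead to a fraction $\alpha$ of the model size $d$, but each coordinate is then hidden among only a fraction $1-e^{-\alpha}$ of the honest surviving users. We show that this loss is avoidable. In our two-round protocol, each user sends at most $\alpha d$ field elements in total, and the server, colluding with a minority of the users, learns nothing beyond the sum over *all* honest survivors, up to a vanishing statistical error. The variance has the same order as under independent sparsification. The result covers every fixed $\alpha$ and extends to $\alpha=N^{-\Omega(1)}$. Smaller ratios are covered with logarithmically many rounds and logarithmic factors in the variance. We also prove that protocols based on masking alone cannot meet these guarantees.

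**Index Terms:** Federated learning, secure aggregation, gradient compression, information-theoretic privacy.

## I. Introduction

In federated learning, a server trains a model by repeatedly averaging gradients that users compute on their own data. A single gradient can expose that data, so the averaging is often done by *secure aggregation* [2], which discloses only the sum. Its main cost is communication, since every user uploads a vector as long as the model.

Ergün, Sami and Güler [1] reduced this cost with `SparseSecAgg`, in which each user uploads a random fraction $\alpha$ of its coordinates. With a fraction $\gamma<1/2$ of adversarial users and a dropout rate $\theta$, their Theorem 2 shows that each coordinate of the aggregate contains

$$T=(1-e^{-\alpha})(1-\theta)(1-\gamma)N \tag{1}$$

honest contributions as $N\to\infty$. Conventional secure aggregation gives $T=(1-\theta)(1-\gamma)N$. They interpret (1) as a trade-off between privacy and communication.

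One can restore the full value of $T$ by having all users select the same coordinates. The compression errors then no longer average out, and the worst-case variance grows by a factor of order $N$. This leads to the question, *"Can compressed aggregation have both the privacy of conventional secure aggregation and the variance of independent sparsification?"*

We answer affirmatively with a framework called `SketchSecAgg`. Each user compresses its gradient with private hash functions, and the users decompress all sketches jointly under secret sharing. Hash collisions would ordinarily create an error that depends on the individual gradients. Each user therefore attaches a short *repair*, which makes the law of the aggregate depend only on their sum, up to a small error.

Our contributions are as follows.

1. We raise (1) to $T=(1-\theta)(1-\gamma)N$ at the same compression ratio and the same order of variance. The guarantee concerns the adversary's entire view, and all traffic between users is counted.
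2. We prove that this is impossible for small $\alpha$ if each user's messages depend only on its own gradient and on pre-shared keys.
3. We give a second protocol for very small $\alpha$, at the cost of logarithmic factors.
4. We show that compression contributes a term of order $1/(\alpha N)$ to the convergence bound, as it does in [1].

These results are asymptotic. The two-round protocol has very large constants and needs more computation than [1], although it runs in polynomial time. It also tolerates fewer dropouts in the middle of an iteration (Remark 1). We report no experiments.

## II. Related Work

The closest successors of [1] hide the selected coordinates. Sami and Güler [3] do so for random sparsification, and Tang, Zhu and Tang [4] for top-$K$ sparsification. Both use an offline phase whose traffic grows with the full dimension. Both reveal the sum of the *sparsified* gradients, in which an average coordinate still has about $\alpha N$ contributors. That sum says more than the true sum: it distinguishes the inputs $(\mathbf y,-\mathbf y,\mathbf 0,\dots)$ from all-zero inputs.

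Another approach applies one public sketch to all gradients. Chen et al. [5] analyze it and prove lower bounds when the server observes only a sum of short messages. Hidden subsampling avoids those bounds for differential privacy, given a trusted server or shuffler [6] or two non-colluding servers [7]. Hegazy et al. [8] use shared dithers to obtain an aggregate quantization error with a prescribed law. The table compares the single-server approaches for gradients of norm at most $Y$ and $\alpha\le1/2$.

| Protocol | Elements sent per user | Adversary learns | Worst-case variance |
|---|---|---|---|
| Common sketch [5] | $\alpha d$ | at most the honest sum | $\Theta(N^2Y^2/\alpha)$ |
| `SparseSecAgg` [1] | $\alpha d$ | sums over known subsets of size (1) | $\Theta(NY^2/\alpha)$ |
| Hidden coordinates [3] | $\alpha d$, plus the offline phase | sum of sparsified gradients | $\Theta(NY^2/\alpha)$ |
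| This work | $\alpha d$ | at most the honest sum | $O(NY^2/\alpha)$ |

We use several known tools: packed secret sharing [9], [10], count sketches [11], randomized Hadamard transforms [12], and Poisson additivity as in [13]. Reusing randomness along a sparse graph is in the spirit of [14]. Lemma 3 adapts baby-step/giant-step power projection [15], Lemma 7 uses information percolation [16], and Theorem 4 represents multisets by polynomials as in [17]. To our knowledge, the repaired sketch and the resulting guarantee are new.

Sections III and IV give the background and the model. Section V describes the protocol, Section VI states its guarantees, and the Appendix contains the proofs. Logarithms are natural, and distances between laws are in total variation. We often use the Chernoff bound

$$P[\mathrm{Poi}(\lambda)\ge k]\le e^{2\lambda-k}. \tag{2}$$

## III. Background

### A. Federated Learning

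The users minimize $F=\frac1N\sum_iF_i$ over $\mathbb R^d$. In each iteration, user $i$ takes $E$ stochastic gradient steps on $F_i$, starting from the global model. Its *local gradient* $\mathbf y_i$ is the starting point minus the end point. The server subtracts an estimate of the average local gradient from the model.

### B. Secure Computation with Packed Shares

Packed sharing evaluates one function on $h$ sets of inputs, which we call *lanes*. Appendix A proves the following form of the method of [9], [10].

**Lemma 1.** *Let $q>N+h$ be prime. Suppose that at most $A$ users collude with the server and at least $2A+2h$ users remain to the end. Each user holds a vector in $\mathbb F_q^K$ in each of $h$ lanes. Consider a composition of $k$ maps of degree at most two, with output lengths summing to $W$, applied in every lane to the vectors of the users who complete the first round.*

*The server can obtain the final outputs in $k+1$ rounds, with each user sending at most $NK+2N\lceil W/h\rceil+W$ field elements. The coalition's view can be sampled exactly from its own inputs and those outputs.*

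## IV. Problem Formulation

User $i$ holds $\mathbf y_i\in\mathbb R^d$ with $\|\mathbf y_i\|_2\le Y$, where $Y$ is public. The parties have private pairwise channels and fresh public randomness. There is no trusted dealer.

**Threat model.** A fixed set $\mathcal A$ of at most $A=\lfloor\gamma N\rfloor$ users colludes with the server. The coalition follows the protocol and has unlimited computing power. At most $\theta N$ users drop out, at arbitrary times independent of the protocol's randomness. The set $\mathcal S$ of users who complete the first round is announced, and $\mathcal H=\mathcal S\setminus\mathcal A$.

**Key performance metrics.**

1. *Privacy.* A protocol is **$\delta$-private** if, for all inputs, the coalition's view is within distance $\delta$ of a law determined by $\mathcal A$, the dropout pattern, $(\mathbf y_i)_{i\in\mathcal A}$ and $\sum_{i\in\mathcal H}\mathbf y_i$. In the terminology of [1], this gives $T=|\mathcal H|$ at all coordinates simultaneously, which is the largest possible value.
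2. *Compression ratio.* The ratio is $\alpha$ if each user sends at most $\alpha d$ field elements, summed over all rounds and recipients.
3. *Variance.* A protocol has **variance $V$ up to $\delta$** if its output is within distance $\delta$ of a random vector with mean $\sum_{i\in\mathcal S}\mathbf y_i$ and mean squared error at most $V$.

Fix $\varepsilon\in(0,1)$. The constants $c,C,N_0$ and all implied constants depend only on $\varepsilon$, with $c$ small and $C,N_0$ large. We assume

$$N\ge N_0,\qquad 2\gamma+\theta\le1-\varepsilon. \tag{3}$$

For the two-round protocol we also assume

$$d\ge N^{1+\varepsilon},\qquad \alpha\in(0,1],\qquad \Psi:=\alpha^{-1}\log d\le N^c. \tag{4}$$

## V. The SketchSecAgg Framework

### A. Parameters and Hash Assignment

Choose a prime $q\in[N^2,2N^2]$ and a power of two $D\in[d,2d)$. Set

$$h=\lfloor\varepsilon N/2\rfloor,\quad \kappa=\lceil\log^2d\rceil,\quad B=\Big\lceil\frac{2\cdot10^6}{\varepsilon\alpha}\Big\rceil,\quad r=\kappa^4B^6,\quad m=10^4r,\quad s=\frac m{B^2}.$$

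Let $M$ be the least multiple of $m$ with $hMBr\ge D$. We arrange the coordinates, padded with zeros, in $h$ lanes of length $W=MBr$. A lane has $M$ *blocks*, and a block has $B$ *pieces* of $r$ coordinates.

A fresh hash for every piece would be too expensive to share. We therefore fix a public bipartite graph between the $M$ blocks and $M/m$ *hashes* such that:

- each block $b$ has a set $\mathcal N(b)$ of $B$ neighbors, one for each of its pieces;
- each hash has degree at most $\Delta=2mB$;
- each cycle contains at least $g=\lfloor\log(M/m)/\log(B\Delta)\rfloor$ blocks.

Lemma 2 constructs this graph. Pieces are indexed by its edges $(a,b)$.

### B. Local Quantization

We describe one user and omit its index. All private randomness is independent across users and lanes.

Let $U=H\Sigma_2H\Sigma_1$, where $H$ is the orthogonal Hadamard matrix of order $D$ and $\Sigma_1,\Sigma_2$ are public diagonal matrices of independent random signs. The user pads $\mathbf y$ to length $D$ and computes $\mathbf x=(\sqrt D/Y)U\mathbf y$. Call $\mathbf x$ *flat* if $\|\mathbf x\|_\infty\le\sqrt{2\kappa}$ and each piece has $\ell_4$ norm at most $6r^{1/4}$. If $\mathbf x$ is not flat, the user replaces it by $\mathbf 0$.

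Each coordinate is quantized independently as

$$\mathbf v(\ell)=\min\{\xi,5\kappa^2\}-\kappa^2+\xi',\qquad \xi\sim\mathrm{Poi}\big(\kappa^2+\kappa\mathbf x(\ell)\big),\quad \xi'\sim\mathrm{Unif}\{-\kappa,\dots,\kappa\}. \tag{5}$$

Let $\pi$ be the law on the integers $|k|\le5\kappa^2$ with $\pi(k)\propto(|k|+\kappa)^{-4}$. Let $\nu$ be the law of a sum of $B-1$ independent samples from $\pi$. Neither law depends on the data.

For a given piece, let $p$ be the average of the laws of its $r$ quantized entries. Lemma 4 shows that $rp\le m\pi$. The user appends $m-r$ independent dummy entries with law $(m\pi-rp)/(m-r)$. The resulting vector $\mathbf v_{a,b}\in\mathbb Z^m$ has independent entries whose average law is exactly $\pi$.

### C. Sketch Construction and Repair

For each hash $a$, the user draws a private uniform $m\times m$ permutation matrix $P_a$. The sketch of block $b$ is

$$\boldsymbol\sigma_b=\sum_{a\in\mathcal N(b)}P_a\mathbf v_{a,b}.$$

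Decompression returns each piece together with a collision error:

$$P_a^\top\boldsymbol\sigma_b=\mathbf v_{a,b}+\mathbf u_{a,b},\qquad \mathbf u_{a,b}=\sum_{a'\in\mathcal N(b)\setminus\{a\}}P_a^\top P_{a'}\mathbf v_{a',b}. \tag{6}$$

The user repairs this error in three steps.

1. It draws a fresh $\tilde{\mathbf u}_{a,b}\sim\nu^{\otimes m}$ and considers its orbit under the group $\mathcal G_{a,b}$ of coordinate permutations that fix $\mathbf v_{a,b}$.
2. It chooses $\mathbf u^*_{a,b}$ uniformly among the points of this orbit that are closest to $\mathbf u_{a,b}$ in Hamming distance.
3. It draws $\mathbf z_{a,b}\sim\mathrm{Poi}(B^{-2})^{\otimes r}$ and sets $\mathbf e_{a,b}=[\mathbf u^*_{a,b}-\mathbf u_{a,b}]_r+\mathbf z_{a,b}$, where $[\cdot]_r$ keeps the first $r$ entries.

If $\mathbf e_{a,b}$ has more than $s$ nonzero entries, it is *discarded*, that is, replaced by $\mathbf 0$. Lemma 3 gives a public quadratic map $\Phi$ and a description $\mathbf c_{a,b}$ of at most $3m/B$ field elements with $\Phi(\mathbf c_{a,b})=\mathbf e_{a,b}\bmod q$.

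### D. Secure Aggregation of the Sketches

A user's message in a lane consists of all $P_a$, $\boldsymbol\sigma_b$ and $\mathbf c_{a,b}$. Let $Q$ be the quadratic map that sends this message to the vector in $\mathbb F_q^W$ with pieces $[P_a^\top\boldsymbol\sigma_b]_r+\Phi(\mathbf c_{a,b})$. Unless its repair was discarded, such a piece equals

$$[\mathbf v_{a,b}+\mathbf u^*_{a,b}]_r+\mathbf z_{a,b}\pmod q. \tag{7}$$

The parties apply Lemma 1 with $k=1$ to compute the sum of $Q$ over the users in $\mathcal S$. The server lifts the first $D$ coordinates of the result to a vector $\mathbf o$ with entries in $(-q/2,q/2)$. Its output $\hat{\mathbf y}$ consists of the first $d$ entries of

$$\frac{Y}{\kappa\sqrt D}\,U^\top\big(\mathbf o-|\mathcal S|B^{-2}\mathbf 1\big). \tag{8}$$

## VI. Theoretical Analysis

### A. Key Performance Metrics

**Theorem 1 (Compression ratio).** *Under (3) and (4), `SketchSecAgg` has two rounds and compression ratio $\alpha$, with field elements of $O(\log N)$ bits.*

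*Proof.* See Appendix B.

The next theorem is our main result.

**Theorem 2 (Privacy and variance).** *Under (3) and (4), `SketchSecAgg` is $\delta$-private and has variance $CNY^2/\alpha$ up to $\delta$, where*

$$\delta=d^{-c\log N/\log\Psi}. \tag{9}$$

*Proof.* See Appendix C.

We always have $\delta\le1/d$. For fixed $\alpha$ and $d$ polynomial in $N$, we have $\delta=N^{-\Omega(\log N/\log\log N)}$. Over several iterations, these errors at most add.

**Corollary 1 (No communication–privacy trade-off).** *Fix $\gamma<1/2$, $\theta<1/2$ and $\varepsilon\le1/2-\gamma$, and assume (4). Let $\lfloor\gamma N\rfloor$ users be adversarial, and let each user be absent from the iteration independently with probability $\theta$. After a one-bit roll call, and with probability tending to one, the guarantees of Theorems 1 and 2 hold with*

$$T=(1+o(1))(1-\theta)(1-\gamma)N.$$

*Proof.* Put $\gamma'=\gamma/2+1/4$. By Hoeffding's inequality, except with probability $e^{-\Omega(N)}$, at least $N/3$ users are present and at most a fraction $\gamma'$ of them are adversarial. Since $2\gamma'\le1-\varepsilon$, both theorems apply to the present users, after decreasing $c$. The value of $T=|\mathcal H|$ follows from the law of large numbers. ∎

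**Remark 1.** Users who leave after receiving shares count against the budget in (3). The protocol of [1] tolerates such late dropouts for all $\gamma,\theta<1/2$, and we do not match that range.

In our second round, users send functions of other users' shares. The next result shows that some such dependence is necessary. Call a protocol *non-relaying* if, without dropouts, the server's view is $(R_0,X_1,\dots,X_N)$, where $X_i$ is a function of $\mathbf y_i$ and a key $R_i$. The keys $R_0,\dots,R_N$ may be arbitrarily correlated but are independent of the inputs. With ideal masks, [1] and [2] have this form.

**Theorem 3 (Limits of masking).** *Consider a $\delta$-private non-relaying protocol in which each $X_i$ lies in a fixed set of at most $q^{\alpha d}$ values. For some inputs, even without colluding users or dropouts,*

$$P\Big[\big\|\hat{\mathbf y}-\textstyle\sum_i\mathbf y_i\big\|_2\le\tfrac12NYq^{-\alpha}\Big]\le2^{-d}+2N\delta.$$

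*Proof.* See Appendix D.

For $q\le2N^2$ and $\delta=o(1/N)$, the squared error of such a protocol is thus $\Omega(N^{2-4\alpha}Y^2)$. For fixed $\alpha<1/4$, this is polynomially larger than the bound in Theorem 2.

**Theorem 4 (Smaller compression ratios).** *Assume only (3). Let $\delta\in(0,1)$, $\alpha\in(0,1]$ and $\kappa=\lceil\log(9Nd/\delta)\rceil$, and suppose that $\alpha d\ge C\kappa N\log N$. There is a $\delta$-private protocol over a field of size $O(d)$ with $O(\log N)$ rounds, compression ratio $\alpha$, and variance $C\kappa(\log N)NY^2/\alpha$ up to $\delta$.*

*Proof.* See Appendix E.

### B. Convergence Analysis

**Assumption 1.** Each $F_i$ is $L$-smooth and $\mu$-strongly convex. Its stochastic gradients are independently sampled and unbiased, with variance at most $\sigma_i^2$.

**Assumption 2.** A ball $\mathcal W$ contains the initial model $\mathbf w^{(0)}$ and the minimizer $\mathbf w^*$ of $F$. During any $E$ local steps started in $\mathcal W$, the stochastic gradients have norm at most $G$.

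Let $\tau=\max\{8L/\mu,E\}$, and use the learning rate $\eta_t=2/(\mu(\tau+t))$ at local step $t$. For an iteration starting at step $t_0$, take $Y=EG\eta_{t_0}$. The server subtracts $\hat{\mathbf y}/((1-\theta)N)$ from the model and projects onto $\mathcal W$. Write $F^*$ and $F_i^*$ for the minima, and set

$$B_0=N^{-2}\sum_i\sigma_i^2+6L\Big(F^*-\frac1N\sum_iF_i^*\Big)+8(E-1)^2G^2.$$

**Theorem 5 (Convergence guarantee).** *In the setting of Corollary 1 and under Assumptions 1 and 2, for every multiple $J$ of $E$,*

$$\mathbb E F(\mathbf w^{(J)})-F^*\le\frac{L}{2(\tau+J)}\left[\frac4{\mu^2}\Big(B_0+\frac{CE^2G^2}{\alpha N}\Big)+\tau\|\mathbf w^{(0)}-\mathbf w^*\|^2\right]+LJ\delta\,\mathrm{diam}(\mathcal W)^2,$$

*where $\delta$ is given by (9).*

*Proof.* See Appendix F.

## VII. Conclusion

With an honest majority, compression need not reduce the number of users among whom a gradient is hidden. Two rounds suffice to keep both that number and the variance of independent sparsification. It remains open whether two rounds suffice for $\alpha$ near $1/N$, and whether the constants can be made practical.

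## Appendix

### A. Proof of Lemma 1

Put $e=A+h-1$. Assign the point $j\in\mathbb F_q$ to user $j$ and the points $N+1,\dots,N+h$ to the lanes. A *sharing* of $h$ values is a uniform polynomial of degree at most $e$ with those values at the lane points. The share of user $j$ in any polynomial is its value at $j$.

In the first round, each user deals $K$ sharings of its inputs and $\lceil W/h\rceil$ independent pairs $(\phi,\zeta)$. Here $\phi$ is uniform of degree at most $e$. Independently, $\zeta$ is uniform among the polynomials of degree at most $2e$ that vanish at the lane points. From each batch $(\phi_i,\zeta_i)_{i\in\mathcal S}$, the users locally derive shares of the $h$ pairs

$$\sum_{i\in\mathcal S}i^{\,l}(\phi_i,\zeta_i),\qquad 0\le l<h.$$

Each output symbol uses its own derived pair $(\phi,\zeta)$.

Applying a map of degree two to the shares gives, for each output symbol, shares of a polynomial $f$ of degree at most $2e$ with the correct lane values. More than $2e$ users remain, so the server can interpolate polynomials of this degree.

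For the last map, the users send their shares of $f+\zeta$, and the server reads off the outputs. For an earlier map, they send shares of $f+\phi+\zeta$. The server returns shares of the polynomial $f'$ of degree less than $h$ that agrees with this sum at the lane points. The users continue with $f'-\phi$, which has degree at most $e$ and the lane values of $f$. This proves correctness and the communication bound.

For privacy, give the coalition all first-round shares addressed to it. These are independent of the honest inputs, because $|\mathcal A|\le A$. Condition on them, on the coalition's randomness, and on all input sharings.

Each honest pair is now uniform on a known coset of the space of pairs that vanish on $\mathcal A$. Since $|\mathcal H|\ge h$, the Vandermonde matrix $(i^{\,l})_{l<h,\,i\in\mathcal H}$ has rank $h$. The derived pairs are therefore independent and uniform on known cosets of the same space.

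A polynomial of degree at most $e$ that vanishes on $\mathcal A$ can have arbitrary lane values. Hence, given all earlier messages, $f+\phi+\zeta$ is uniform of degree at most $2e$ subject to its values on $\mathcal A$, which the coalition can compute. Likewise, $f+\zeta$ is uniform subject to its values on $\mathcal A$ and the outputs. The view can be sampled in this order. ∎

### B. Proof of Theorem 1

Each of $\kappa,B,r,m,\Delta$ is at most $\Psi^{O(1)}$, and $d/N\ge d^{\varepsilon/2}$. For small $c$, (4) therefore gives

$$\frac Mm\ge\frac{D}{hBrm}\ge d^{\varepsilon/4},\qquad hW\le D+hBrm\le4d,\qquad g\ge\frac{c_1\log d}{\log\Psi}\ge2, \tag{10}$$

where $c_1\in(0,1)$ depends on $\varepsilon$ but not on $c$.

**Lemma 2.** *The graph of Section V-A exists.*

*Proof.* We use the standard greedy construction and add the blocks one at a time. Let $n=M/m$. There are never more than $MB=n\Delta/2$ edges, so at least $n/2$ hashes have degree less than $\Delta$.

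From a given hash, at most $2(B\Delta)^{g-2}$ hashes can be reached through at most $g-2$ blocks. Moreover, $2B(B\Delta)^{g-2}\le(B\Delta)^g/2\le n/2$. We can thus choose $B$ hashes of degree less than $\Delta$, no two of which are joined by such a path. Connecting the new block to them creates no cycle with fewer than $g$ blocks. ∎

**Lemma 3.** *There is a quadratic map $\Phi$ on $Bs+s+r/B\le3m/B$ field elements whose image contains every vector in $\mathbb F_q^r$ with at most $s$ nonzero entries.*

*Proof.* For such a vector $\mathbf e$, put $p_k=\sum_{\ell=1}^r\mathbf e(\ell)\ell^k$. Since $q>r$, the Vandermonde matrix is invertible, so $\mathbf e$ is a fixed linear function of $p_0,\dots,p_{r-1}$.

Let $f$ be monic of degree $s$ and vanish on the support of $\mathbf e$. For $0\le j<B$, write $X^{jr/B}\bmod f=\sum_{l<s}c_{j,l}X^l$. Evaluating on the support gives

$$p_{jr/B+k}=\sum_{l<s}c_{j,l}\,p_{l+k},\qquad0\le k<r/B.$$

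The description consists of the $Bs$ coefficients $c_{j,l}$ and the first $s+r/B$ values $p_k$. ∎

In one lane, the permutation matrices take $(M/m)m^2=Mm$ elements, the sketches take $Mm$, and the repairs take at most $3Mm$. Thus $K\le5Mm=5\cdot10^4\,W/B$. By Lemma 1, (10) and $N/h\le4/\varepsilon$, each user sends at most

$$\frac{8\cdot10^5\,d}{\varepsilon B}+O\Big(\frac dN+N\Big)\le\alpha d$$

elements. Indeed, the first term is at most $0.4\alpha d$, and the second is $o(\alpha d)$ when $c<\varepsilon$. ∎

### C. Proof of Theorem 2

We first show that the protocol is well defined and that repairs are rarely discarded. We then determine the law of the repaired errors.

**Lemma 4 (Quantization).** *The vector $\mathbf x$ is flat except with probability $5De^{-\kappa}$. If it is flat, every piece satisfies $p\le10^4\pi$. The law $\pi$ has mean zero and variance at most $32\kappa^2$.*

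*Proof.* Put $\mathbf y'=H\Sigma_1\mathbf y/Y$. By Hoeffding's inequality, $\|\mathbf y'\|_\infty\le\sqrt{2\kappa/D}$ except with probability $2De^{-\kappa}$. Fix such a $\mathbf y'$. Each $\mathbf x(\ell)$ is a Rademacher sum of variance at most one. Hence $\mathbb E\,\mathbf x(\ell)^4\le3$, and $\|\mathbf x\|_\infty\le\sqrt{2\kappa}$ except with probability $2De^{-\kappa}$.

A convex $\lambda$-Lipschitz function of independent signs exceeds its mean by $u$ with probability at most $e^{-u^2/(8\lambda^2)}$ [18, Theorem 6.10]. The $\ell_4$ norm of a piece is such a function of $\Sigma_2$, with $\lambda=\sqrt{2\kappa}$. Except with probability $e^{-\kappa}$, it is therefore at most $(3r)^{1/4}+4\kappa\le6r^{1/4}$. A union bound over at most $D$ nonzero pieces proves the first claim.

Now let $\mathbf x$ be flat, and let $v^\circ=\min\{\xi,5\kappa^2\}-\kappa^2$ at a uniformly chosen coordinate of a piece. A Poisson variable with mean at most $2\kappa^2$ has fourth central moment at most $16\kappa^4$. Since $|v^\circ|\le|\xi-\kappa^2|$, Minkowski's inequality gives $\|v^\circ\|_{L^4}\le2\kappa+6\kappa$. By Markov's inequality,

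$$p(k)\le\frac{P\big[|v^\circ|+2\kappa\ge|k|+\kappa\big]}{2\kappa}\le\frac{10^4\kappa^3}{2(|k|+\kappa)^4}.$$

The sum of $(|k|+\kappa)^{-4}$ over $|k|\le5\kappa^2$ lies between $\kappa^{-3}/16$ and $2\kappa^{-3}$. The upper bound gives $p\le10^4\pi$. The lower bound, the symmetry of $\pi$, and $\sum_kk^2(|k|+\kappa)^{-4}\le2/\kappa$ give the last claim. ∎

**Lemma 5 (Sparsity of the repair).** *Each repair is discarded with probability at most $(2B+1)e^{-\kappa}$.*

*Proof.* Consider the histogram of $m$ independent variables on an alphabet of size $n$. By Cauchy–Schwarz, its expected $\ell_1$ distance from its mean is at most $\sqrt{mn}$. By McDiarmid's inequality, except with probability $e^{-\kappa}$, that distance is at most

$$\sqrt m\,\big(\sqrt n+\sqrt{2\kappa}\big). \tag{11}$$

We apply this bound $2B$ times.

Fix the public signs and a piece $(a,b)$. For each $a'\in\mathcal N(b)\setminus\{a\}$, draw an auxiliary vector from $\pi^{\otimes m}$. Its histogram and that of $\mathbf v_{a',b}$ both have mean $m\pi$. By (11) with $n\le11\kappa^2$, its closest rearrangement differs from $\mathbf v_{a',b}$ in at most $5\kappa\sqrt m$ positions.

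The matrices $P_a^\top P_{a'}$ are independent and uniform. Applying them to these rearrangements gives independent vectors with law $\pi^{\otimes m}$. Their sum $\mathbf u'$ has law $\nu^{\otimes m}$ and is independent of $\mathbf v_{a,b}$. By (6), it differs from $\mathbf u_{a,b}$ in at most $5B\kappa\sqrt m$ positions.

The histograms of coordinate pairs of $(\mathbf v_{a,b},\mathbf u')$ and $(\mathbf v_{a,b},\tilde{\mathbf u}_{a,b})$ have the same mean, and their alphabet has size at most $121B\kappa^4$. Half their $\ell_1$ distance equals the Hamming distance from $\mathbf u'$ to the orbit of $\tilde{\mathbf u}_{a,b}$. By (11), this is at most $12\sqrt B\kappa^2\sqrt m$. Hence $\mathbf u^*_{a,b}$ and $\mathbf u_{a,b}$ differ in at most

$$17B\kappa^2\sqrt m=1700\,\kappa^4B^4\le s/2$$

positions.

Finally, the entries of $\mathbf z_{a,b}$ sum to a $\mathrm{Poi}(\kappa^4B^4)$ variable. By (2), this exceeds $s/2$ with probability at most $e^{-\kappa}$. ∎

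Call a set of blocks *acyclic* if these blocks and their incident edges form a forest.

**Lemma 6 (Exactness on forests).** *Fix a user, a lane, and arbitrary values of all $\mathbf v_{a,b}$. On every acyclic set of blocks, all entries of the vectors $\mathbf u^*_{a,b}$ are independent with law $\nu$.*

*Proof.* First consider one block $b$. Take any $\Pi_a\in\mathcal G_{a,b}$ for each $a\in\mathcal N(b)$. Replacing $P_a$ by $P_a\Pi_a^\top$ preserves the joint law of the hashes, leaves $\boldsymbol\sigma_b$ unchanged, and turns $\mathbf u_{a,b}$ into $\Pi_a\mathbf u_{a,b}$. The law of $(\mathbf u_{a,b})_a$ is therefore invariant under $\prod_a\mathcal G_{a,b}$.

The nearest-point rule commutes with this group action. Given $(\tilde{\mathbf u}_{a,b})_a$, the tuple $(\mathbf u^*_{a,b})_a$ thus has an invariant law on a single orbit, and so it is uniform on that orbit. Since the law of $(\tilde{\mathbf u}_{a,b})_a$ is also invariant, the two tuples have the same law. This proves the claim for one block.

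Every nonempty acyclic set contains a block that shares at most one hash with the other blocks of the set. Otherwise the blocks and the shared hashes would form a graph of minimum degree at least two, which has a cycle. Let $b$ be such a block. Let $a_0$ be its shared hash, or any of its hashes if none is shared.

By (6), $(\mathbf u^*_{a,b})_a$ depends only on the repair randomness of $b$ and on the matrices $P_{a_0}^\top P_a$ for $a\in\mathcal N(b)\setminus\{a_0\}$. These matrices remain independent and uniform given $P_{a_0}$ and all hashes outside $\mathcal N(b)$. Hence block $b$ is independent of the other blocks of the set. Induction completes the proof. ∎

Dependence remains along cycles. The next lemma shows that the noise $\mathbf z$, summed over many users, hides it. From now on, $\mathbf v_i,\mathbf u_i^*,\mathbf z_i$ denote the full vectors of user $i$ without the dummy coordinates.

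**Lemma 7 (Smoothing).** *Let $\mathcal T$ be a set of at least $h$ users. Condition on the public signs and on all quantized and dummy entries. Replacing the vectors $\mathbf u_i^*$ by independent vectors with i.i.d. entries of law $\nu$ changes the law of $\sum_{i\in\mathcal T}(\mathbf u_i^*+\mathbf z_i)$ by at most $d^2N^{-g/4}$.*

*Proof.* The vector $\mathbf Z=\sum_{i\in\mathcal T}\mathbf z_i$ has independent $\mathrm{Poi}(\Lambda)$ entries, where $\Lambda\ge h/B^2$. Let $f$ be their mass function. Since $f(k-1)=f(k)k/\Lambda$, a shift by one changes this law by

$$\tfrac12\,\mathbb E\big|\mathrm{Poi}(\Lambda)/\Lambda-1\big|\le\frac1{2\sqrt\Lambda}.$$

The law $\nu$ is supported on $[-R,R]$ with $R=5B\kappa^2$. By unimodality,

$$f(k-u)\ge\min\{f(k-R),f(k+R)\}\qquad\text{for }|u|\le R.$$

The right side does not depend on $u$, and its total mass is at least $1-R/\sqrt\Lambda$.

Take the product of these bounds over the $Br$ coordinates of a block, and put $\rho=BrR/\sqrt\Lambda$. For small $c$,

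$$B\Delta\rho\le\Psi^{O(1)}N^{-1/2}\le N^{-1/4}.$$

The channel that adds $\mathbf Z$ to a block can therefore be realized as follows. With probability $1-\rho$, its output is drawn from a fixed law that ignores the input. With probability $\rho$, the block is *open*, and its output is drawn from a residual channel. Blocks are open independently of each other and of their inputs.

Feed one lane of one vector $\mathbf u_i^*$ into this channel. If the open blocks are acyclic, Lemma 6 shows that the output has the same law as for an i.i.d. input. Otherwise there is a sequence of $g$ distinct open blocks in which consecutive blocks share a hash. This has probability at most

$$M(B\Delta)^{g-1}\rho^g\le MN^{-g/4}.$$

Under the conditioning, the repaired errors are independent across users and lanes, and independent of $\mathbf Z$. We may therefore replace them one user and one lane at a time. The total change is at most $NhMN^{-g/4}\le d^2N^{-g/4}$. ∎

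**The law of the aggregate.** Let $\mathcal T$ be $\mathcal H$ or $\mathcal S$. By (3), at least $2A+2h$ users remain, so $|\mathcal T|\ge h$. Consider the joint law of the public signs and the sum of $Q$ over $\mathcal T$. We modify it in three steps.

1. Never discard a repair. By Lemma 5, this costs $O(Nd)e^{-\kappa}$. By (7), the sum becomes $\sum_{i\in\mathcal T}(\mathbf v_i+\mathbf u_i^*+\mathbf z_i)\bmod q$.
2. Replace the $\mathbf u_i^*$ by i.i.d. vectors. By Lemma 7, this costs $d^2N^{-g/4}$.
3. Remove the cap $5\kappa^2$ in (5). By (2), this costs $O(Nd)e^{-\kappa}$.

By Lemma 4, all users pass the flatness test except with probability $O(Nd)e^{-\kappa}$. For signs under which they do, Poisson additivity shows that the modified sum has independent coordinates with laws

$$\mathrm{Poi}\big(|\mathcal T|\kappa^2+\kappa\,\mathbf x_{\mathcal T}(\ell)\big)-|\mathcal T|\kappa^2+\omega_\ell\pmod q,\qquad \mathbf x_{\mathcal T}=\frac{\sqrt D}{Y}\,U\sum_{i\in\mathcal T}\mathbf y_i. \tag{12}$$

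Here $\omega_\ell$ is an independent sum of $|\mathcal T|$ samples from each of $\mathrm{Unif}\{-\kappa,\dots,\kappa\}$, $\nu$ and $\mathrm{Poi}(B^{-2})$. We define (12) for all signs by replacing negative Poisson parameters with zero.

Put $\chi=\log N/\log\Psi\ge1/c$. By (10), $N^{-g/4}\le d^{-c_1\chi/4}$. Also $e^{-\kappa}\le d^{-\chi}$. The actual joint law is thus within

$$O(d^2)\,d^{-c_1\chi/4}\le\tfrac12d^{-c\chi}=\delta/2$$

of the one given by (12), provided that $c$ is small compared with $c_1$.

**Privacy.** Take $\mathcal T=\mathcal H$. The law (12) depends on the honest gradients only through their sum. A simulator draws the signs, encodes the coalition's inputs, samples the honest contribution from (12), and adds the coalition's contribution. It then samples the view by Lemma 1. The result is within $\delta$ of the real view.

**Variance.** Take $\mathcal T=\mathcal S$. The entries of $\sum_i(\mathbf v_i+\mathbf u_i^*)$ have magnitude at most $5NB\kappa^2<q/4$. By (2), each entry of $\mathbf Z$ is below $q/4$ except with probability $e^{2N-q/4}\le e^{-\kappa}$. The three modifications above apply equally to the sums over the integers. Hence the signs and $\mathbf o$ are jointly within $\delta$ of (12) taken without reduction modulo $q$.

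For signs under which all users are flat, a coordinate of (12) has mean $\kappa\mathbf x_{\mathcal S}(\ell)+|\mathcal S|B^{-2}$. Its variance is at most

$$N\big(2\kappa^2+\kappa^2+32(B-1)\kappa^2+1\big)\le32NB\kappa^2.$$

Since $U$ is orthogonal, (8) is then unbiased, with mean squared error at most $32NBY^2\le CNY^2/\alpha$. For the remaining signs, whose probability is already counted, take the exact sum as the comparison vector. ∎

### D. Proof of Theorem 3

Let $V=(R_0,X_2,\dots,X_N)$, where $R_0$ includes the server's coins. The law of $V$ does not depend on $\mathbf y_1$. Exchanging two inputs preserves their sum, so by privacy it changes this law by at most $2\delta$.

Start from the inputs $(\mathbf y,\dots,\mathbf y)$. For $j=2,\dots,N$, set the first input to zero and then exchange it with the $j$th. This shows that the law of $V$ is within $2N\delta$ of its law for all-zero inputs.

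We finish with a volume argument, as in [5]. Given $V$, the estimate $\hat{\mathbf y}/N$ has at most $q^{\alpha d}$ possible values, one for each value of $X_1$. Draw $\mathbf y$ uniformly from the ball of radius $Y$. If $V$ has its all-zero law, it is independent of $\mathbf y$. The probability that some possible value lies within $Yq^{-\alpha}/2$ of $\mathbf y$ is then at most $q^{\alpha d}(q^{-\alpha}/2)^d=2^{-d}$.

Under the true law, this probability is at most $2^{-d}+2N\delta$. The same bound therefore holds for some fixed $\mathbf y$. ∎

### E. Proof of Theorem 4

The hypothesis implies $d\ge N$. Choose a prime $q\in(2d,4d]$. Compute $\mathbf x$ as in Section V-B, but replace it by zero only if $\|\mathbf x\|_\infty>\sqrt{2\kappa}$. As in Lemma 4, this has probability at most $8de^{-\kappa}$.

Divide the $D$ coordinates into $h=\lfloor\varepsilon N/2\rfloor$ lanes of length at most $n=\lceil D/h\rceil$, labeled from $1,\dots,n$ within each lane. Put

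$$k=\Big\lfloor\frac{\alpha d}{C'N\log N}\Big\rfloor,\qquad\lambda=\frac{k}{8n},$$

where $C'$ is a large constant. Then $k\ge2\kappa$ if $C$ is large enough, and $\lambda=\Omega(\alpha/\log N)$.

In each lane, a user draws independent counts $\xi_\ell\sim\mathrm{Poi}\big(\lambda(1+\mathbf x(\ell)/\sqrt{2\kappa})\big)$ and forms the monic polynomial

$$X^{k-\sum_\ell\xi_\ell}\prod_\ell(X-\ell)^{\xi_\ell}.$$

If $\sum_\ell\xi_\ell>k$, it uses $X^k$ instead. By (2), this has probability at most $e^{-k/2}\le e^{-\kappa}$.

The parties multiply the users' polynomials along a binary tree. Each level is a map of degree at most two whose outputs are at most $Nk$ non-leading coefficients. By Lemma 1, this takes $O(\log N)$ rounds, and each user sends $O(Nk\log N)\le\alpha d$ elements.

The exceptional events have total probability at most $N(8d+h)e^{-\kappa}\le\delta$. Apart from them, the product over a set $\mathcal T$ determines, and is determined by, the summed counts. Before truncation, these are independent Poisson variables with means $\lambda(|\mathcal T|+\mathbf x_{\mathcal T}(\ell)/\sqrt{2\kappa})$. Taking $\mathcal T=\mathcal H$ gives privacy as in Appendix C.

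For $\mathcal T=\mathcal S$, the server reads the counts from the root multiplicities. An affine rescaling estimates $\mathbf x_{\mathcal S}(\ell)$ without bias and with variance at most $4\kappa N/\lambda$. Applying $(Y/\sqrt D)U^\top$ gives mean squared error at most $4\kappa NY^2/\lambda$, as required. ∎

### F. Proof of Theorem 5

Consider an ideal process in which $\hat{\mathbf y}$ is replaced by the unbiased comparison vector of Theorem 2. When the roll call falls outside the event used in Corollary 1, this process uses the exact sum over the present users. That has probability $e^{-\Omega(N)}\le\delta$. The real and ideal processes can thus be coupled to agree except with probability $2J\delta$. Since $F-F^*\le\frac L2\mathrm{diam}(\mathcal W)^2$ on $\mathcal W$, this accounts for the last term of the bound.

In the ideal process, let all users take their local steps, including the absent ones. Let $a_t$ be the expected squared distance between their average model at step $t$ and $\mathbf w^*$. Our rates are decreasing and satisfy $\eta_t\le1/(4L)$ and $\eta_t\le2\eta_{t+E}$. Under these conditions and Assumptions 1 and 2, Lemmas 1–3 of [19] bound the expected squared distance after one more local step by $(1-\mu\eta_t)a_t+\eta_t^2B_0$.

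At an aggregation step, $\hat{\mathbf y}/((1-\theta)N)$ is conditionally unbiased for $\frac1N\sum_i\mathbf y_i$. Since $Y\le2EG\eta_t$, its conditional variance is at most

$$\frac{\theta Y^2}{(1-\theta)N}+O\Big(\frac{Y^2}{\alpha N}\Big)\le\eta_t^2\,\frac{CE^2G^2}{\alpha N}.$$

Projection does not increase the distance to $\mathbf w^*$. With $B_1=B_0+CE^2G^2/(\alpha N)$, we therefore have, at every step,

$$a_{t+1}\le(1-\mu\eta_t)a_t+\eta_t^2B_1.$$

Put $v=4B_1/\mu^2+\tau a_0$, so that $a_0\le v/\tau$. If $a_t\le v/(\tau+t)$, then

$$a_{t+1}\le\frac{(\tau+t-1)v}{(\tau+t)^2}\le\frac v{\tau+t+1}.$$

Hence $a_J\le v/(\tau+J)$, and $L$-smoothness gives the first term of the bound. ∎
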